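# A recursive proof of the validity of conditional SMC algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finke, Johansen, Lee and Murray (2026) showed that properly weighted, persistent resampling schemes give unbiased sequential Monte Carlo (SMC) estimates and invariant conditional SMC (CSMC) kernels. We give a simpler proof by writing CSMC as a recursive procedure, every call of which preserves a target of its own. The proof (a) contains one calculation, which concerns a single generation of particles; (b) never forms the joint law of a complete run; (c) treats ancestor tracing, backward sampling and ancestor sampling in one short induction. We also show that two draws in the ancestor-sampling algorithm of that paper must be exchanged for it to be valid.

## 1 Introduction

### 1.1 Validity of SMC and CSMC algorithms

*Sequential Monte Carlo (SMC)* algorithms approximate a distribution $\pi_T=\gamma_T/\mathcal Z_T$ on paths by repeatedly resampling, moving and reweighting a set of particles. *Conditional SMC (CSMC)* algorithms (Andrieu et al., 2010) force a given reference path to survive these operations and then select a new path. This defines a Markov kernel on paths.

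Finke et al. (2026), hereafter FJLM, introduced a class of resampling schemes which need be neither exchangeable nor unbiased in the conventional sense. It includes systematic and adaptive resampling and a version of chopthin resampling. Their main result, Propositions 7–9, states that for every properly weighted and persistent scheme:

- the SMC estimate of $\gamma_T$ is unbiased;
- the CSMC kernel is $\pi_T$-invariant, whether it uses ancestor tracing, backward sampling or ancestor sampling.

This note proves that result from the definitions.

### 1.2 Existing proofs

The standard argument, due to Andrieu et al. (2010), constructs an extended target for all the variables generated in a run. Backward sampling (Whiteley, 2010) and ancestor sampling (Lindsten et al., 2014) are then identified as partially collapsed Gibbs samplers for this target. That requires computing its marginals and conditionals and checking the order of collapsing.

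For multinomial resampling, Chopin and Singh (2015) instead view backward sampling as a Gibbs update of all ancestor indices, and Corenflos (2026) develops this approach. Del Moral et al. (2016) iterate a one-step identity to obtain path-space duality formulae for conditionally independent, identically distributed particles. Karppinen et al. (2023) treat marginally unbiased schemes. None of these works covers the whole FJLM class.

The only proof we know for that class is in Appendix D of FJLM, which uses a technique of Finke (2015). It introduces five laws on path space: three for forward passes and two for the selection of the output. It then obtains two Radon–Nikodym derivatives between their compositions, the first by telescoping the weights along a lineage and the second by analogy. The invariance statements follow from the resulting time-reversal identities.

### 1.3 Contributions

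1. In Section 2, we attach to each weighted particle cloud a *local target*: the remainder of the model, started from that cloud. Lemma 1 shows that a conditional step turns a local target into a mixture of the next local targets.
2. In Section 3, we prove that the remainder of the CSMC algorithm preserves the local target of *every fixed* cloud. This is stronger than $\pi_T$-invariance but, unlike it, follows directly by induction. Ancestor and backward sampling become the same ordinary Gibbs update, applied before or after the recursive call.
3. In Section 3.3 and Appendix A, we show that the ancestor-sampling algorithm printed in FJLM is not invariant in general. We prove that part of their result for the corrected algorithm, and all other parts as stated.

To our knowledge, the recursive argument is new, although its ingredients have precedents. Lemma 1 combines the change of measure in FJLM's Proposition 1 with a one-step identity of the kind used by Del Moral et al. (2016). Conditionals of the local targets appear in Lindsten et al. (2014) and Lindsten et al. (2015, Equation 13), where they are derived from the extended target. Each level of our induction is a data-augmentation step (Tanner and Wong, 1987). Lew et al. (2022) use induction over nested auxiliary-variable samplers, with an entire CSMC run forming one level. The martingale which gives unbiasedness is classical (Del Moral, 2004).

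### 1.4 Notation

Write $[n]=\{1,\dots,n\}$, and $\operatorname{Cat}(\mathbf W)$ for the distribution with probabilities $\mathbf W=W^{1:n}$. Functions and kernels are jointly measurable in their arguments. Normalising the zero vector gives the uniform distribution. This convention only matters where the algorithms would otherwise be undefined.

We write $\xi\sim\mu$ even if the measure $\mu$ is not normalised. The "distribution" of the output of a randomised operation is then its law integrated against $\mu(\mathrm d\xi)$. Our local targets have finite densities with respect to finite measures, so Tonelli's theorem applies to them.

## 2 Framework for a single generation

Let $M_t(\mathrm dy|x)$ be Markov kernels on a Polish space $\mathsf X$ and let $G_t\colon\mathsf X^2\to[0,\infty)$, for $t\in[T]$. Here $M_1$ and $G_1$ ignore the preceding state, which we fix at a dummy value $x_0$. Set

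$$
\Gamma_t(\mathrm dy_{t+1:T}|y_t)=\prod_{s=t+1}^T G_s(y_{s-1},y_s)\,M_s(\mathrm dy_s|y_{s-1}),\qquad \Gamma_T=1 .
$$

The unnormalised target is $\gamma_T=\Gamma_0(\,\cdot\,|x_0)$. Its mass $\mathcal Z_T$ is assumed positive and finite, and $\pi_T=\gamma_T/\mathcal Z_T$.

### 2.1 Resampling

We recall the definitions of FJLM. A *resampling scheme* $\langle\rho,\lambda\rangle$ for normalised weights $W^{1:N}$ and $N'$ offspring has two components.

- The *resampling distribution* $\rho(\mathbf a,\mathrm du)$ is the law of the ancestor indices $\mathbf a\in[N]^{N'}$ and of a possibly trivial auxiliary variable $u$.
- For each parent $j\in[N]$, the *index distribution* $\lambda(k,\mathrm du|j)$ is a law for an offspring index $k\in[N']$ and for $u$.

For each $k$, we split $\rho$ into the marginal of $(a^k,u)$ and the conditional of the remaining indices:

$$
\rho(\mathbf a,\mathrm du)=\rho^k(a^k,\mathrm du)\,\rho^{-k}(\mathbf a^{-k}|a^k,u).
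$$

**Definition 1 (proper weighting).** *The scheme is properly weighted if there is a finite function $\omega\ge0$ such that, for all $j$ and $k$,*

$$
W^j\lambda(k,\mathrm du|j)=\omega(k,j,u)\,\rho^k(j,\mathrm du). \tag{1}
$$

This is FJLM's Definition 5, with $\omega=\phi/N'$ in their notation. Offspring $k$ receives the post-resampling weight $\omega(k,a^k,u)$. FJLM also require *persistence*, meaning that these weights almost surely do not all vanish. We will not need it.

### 2.2 Unconditional and conditional steps

Fix particle numbers $N_1,\dots,N_T\ge1$. A *history* $z$ of length $t$ lists the ancestor indices, auxiliary variables and particles of generations $1,\dots,t$. It does not record which particles belong to the reference path. It determines the latest particles $x^{1:N_t}$, their normalised weights $\mathbf W=W^{1:N_t}$, and a normalising-constant estimate $\widehat{\mathcal Z}(z)$. The empty history $\varnothing$ has $N_0=1$, $x^1=x_0$ and $W^1=\widehat{\mathcal Z}(\varnothing)=1$.

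Throughout, each history $z$ of length $t<T$ is equipped with a properly weighted scheme $\langle\rho,\lambda\rangle$ for $\mathbf W$, with $N_{t+1}$ offspring. The scheme may depend on all of $z$. For $z=\varnothing$, all ancestor indices equal $1$, there is no auxiliary variable, and $\lambda(k|1)=\omega(k,1)=\lambda_1(k)$ for some distribution $\lambda_1$ on $[N_1]$.

Bars denote quantities of the next generation. For an extension $\bar z=(z,\mathbf a,u,\bar x^{1:N_{t+1}})$, we set

$$
\bar w^n=\omega(n,a^n,u)\,G_{t+1}(x^{a^n},\bar x^n),\qquad
\bar W^n=\frac{\bar w^n}{\sum_m\bar w^m},\qquad
\widehat{\mathcal Z}(\bar z)=\widehat{\mathcal Z}(z)\sum_m\bar w^m. \tag{2}
$$

An *unconditional step* draws the extension from

$$
S(\mathrm d\bar z|z)=\rho(\mathbf a,\mathrm du)\prod_{n=1}^{N_{t+1}}M_{t+1}(\mathrm d\bar x^n|x^{a^n}).
$$

A *conditional step* forces a given parent to have a child at a given position.

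> **Algorithm 1 (conditional step).**
> **Require:** a history $z$ of length $t<T$, $j\in[N_t]$ and $y_{t+1}\in\mathsf X$.
> 1. Draw $(k,u)\sim\lambda(\,\cdot\,|j)$. Set $a^k=j$ and $\bar x^k=y_{t+1}$.
> 2. Draw $\mathbf a^{-k}\sim\rho^{-k}(\,\cdot\,|j,u)$.
> 3. Draw $\bar x^n\sim M_{t+1}(\,\cdot\,|x^{a^n})$, independently for $n\ne k$.
> 4. Return $(\bar z,k)$.

### 2.3 Local targets

**Definition 2 (local target).** *The local target of a history $z$ of length $t$ is the measure on $[N_t]\times\mathsf X^{T-t}$ given by*

$$
\mu_z(j,\mathrm dy_{t+1:T})=\widehat{\mathcal Z}(z)\,W^j\,\Gamma_t(\mathrm dy_{t+1:T}|x^j).
$$

A point of this space is a current particle together with a continuation of its path. At $t=0$ we have $\mu_\varnothing=\gamma_T$, after dropping the constant index. At $t=T$ we have $\mu_z=\widehat{\mathcal Z}(z)\operatorname{Cat}(\mathbf W)$.

Consecutive spaces are linked by the *parent map*, which traces back one generation:

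$$
p_{\bar z}(k,y_{t+2:T})=(a^k,\bar x^k,y_{t+2:T}).
$$

**Lemma 1.** *Fix a history $z$ of length $t<T$, and consider the measure*

$$
S(\mathrm d\bar z|z)\,\mu_{\bar z}(k,\mathrm dy_{t+2:T}). \tag{3}
$$

1. *If $(j,y_{t+1:T})\sim\mu_z$ and Algorithm 1 returns $(\bar z,k)$, then $(\bar z,k,y_{t+2:T})$ has distribution (3).*
2. *If $(\bar z,k,y_{t+2:T})$ has distribution (3), then $p_{\bar z}(k,y_{t+2:T})\sim\mu_z$.*

**Proof.** Algorithm 1 stores $j$ as $a^k$ and $y_{t+1}$ as $\bar x^k$. Hence the distribution in Part 1 is

$$
\widehat{\mathcal Z}(z)\,
\underbrace{W^{a^k}\lambda(k,\mathrm du|a^k)\,\rho^{-k}(\mathbf a^{-k}|a^k,u)}_{=\;\omega(k,a^k,u)\,\rho(\mathbf a,\mathrm du)\ \text{by (1)}}\,
G_{t+1}(x^{a^k},\bar x^k)
\Bigl[\prod_{n}M_{t+1}(\mathrm d\bar x^n|x^{a^n})\Bigr]
\Gamma_{t+1}(\mathrm dy_{t+2:T}|\bar x^k),
$$

where $G_{t+1}$, $\Gamma_{t+1}$ and the factor $n=k$ of the product come from $\Gamma_t$. This equals (3), because (2) gives

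$$
\widehat{\mathcal Z}(z)\,\omega(k,a^k,u)\,G_{t+1}(x^{a^k},\bar x^k)=\widehat{\mathcal Z}(\bar z)\,\bar W^k .
$$

Part 2 follows because, in the construction of Part 1, $p_{\bar z}(k,y_{t+2:T})$ is the input $(j,y_{t+1:T})$. $\square$

## 3 Application to SMC and CSMC algorithms

### 3.1 Sequential Monte Carlo

The SMC algorithm (FJLM, Algorithm 26) takes $T$ unconditional steps from $\varnothing$. Let $x^{(j)}_{1:t}$ be the ancestral path of particle $j$ in a history of length $t$. If $z$ is the final history, the estimate of $\gamma_T(f)$ is

$$
\hat\gamma_T(f)=\widehat{\mathcal Z}(z)\sum_jW^jf(x^{(j)}_{1:T}).
$$

**Proposition 1 (unbiasedness).** *For every $\pi_T$-integrable $f$, we have $\mathbb E[\hat\gamma_T(f)]=\gamma_T(f)$. In particular, the estimate of $\mathcal Z_T$ is unbiased.*

**Proof.** By linearity we may take $f\ge0$. For a history $z$ of length $t$, let

$$
F(z)=\sum_j\int f(x^{(j)}_{1:t},y_{t+1:T})\,\mu_z(j,\mathrm dy_{t+1:T}).
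$$

The ancestral path of $k$ in $\bar z$ is that of $a^k$ in $z$, followed by $\bar x^k$. Part 2 of Lemma 1 therefore gives $F(z)=\int F(\bar z)\,S(\mathrm d\bar z|z)$. So the expectation of $F$ is constant along the run. It starts at $F(\varnothing)=\gamma_T(f)$ and ends at $\mathbb E[\hat\gamma_T(f)]$. $\square$

### 3.2 Conditional sequential Monte Carlo

For backward and ancestor sampling only, we assume like FJLM that there are transition densities, $M_t(\mathrm dy|x)=m_t(y|x)\,\nu(\mathrm dy)$. For a history $z$ of length $t<T$, the *backward kernel* is

$$
B_z(j|y_{t+1})\propto W^j\,G_{t+1}(x^j,y_{t+1})\,m_{t+1}(y_{t+1}|x^j).
$$

The right-hand side collects all the factors of $\mu_z$ which involve $j$. Thus $B_z$ is the conditional distribution of $j$ given $y_{t+1:T}$ under $\mu_z$. Redrawing $j$ from it is a Gibbs update and preserves $\mu_z$.

> **Algorithm 2 (CSMC, recursive form).**
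> **Require:** a history $z$ of length $t$, and $(j,y_{t+1:T})\in[N_t]\times\mathsf X^{T-t}$.
> 1. If $t=T$, return $l\sim\operatorname{Cat}(\mathbf W)$.
> 2. *(Ancestor sampling only, $t\ge1$.)* Redraw $j\sim B_z(\,\cdot\,|y_{t+1})$.
> 3. Obtain $(\bar z,k)$ from Algorithm 1.
> 4. Call Algorithm 2 with $\bar z$ and $(k,y_{t+2:T})$, and denote the result by $(k',y'_{t+2:T})$.
> 5. Set $(l,y'_{t+1:T})=p_{\bar z}(k',y'_{t+2:T})$.
> 6. *(Backward sampling only, $t\ge1$.)* Redraw $l\sim B_z(\,\cdot\,|y'_{t+1})$.
> 7. Return $(l,y'_{t+1:T})$.

Called with $z=\varnothing$ and a reference path $y_{1:T}$, this is the usual CSMC algorithm. On the way into the recursion, Lines 2–3 perform the forward pass. Line 1 selects a final particle. On the way out, Lines 5–6 perform the backward pass.

In FJLM's notation, the call at depth $t$ receives the index $K_t$ and returns the index $L_t$. Omitting Lines 2 and 6 gives their Algorithm 27 (ancestor tracing), and including Line 6 gives their Algorithm 32 (backward sampling). Including Line 2 instead gives their Algorithm 33 (ancestor sampling), corrected as explained in Section 3.3.

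For fixed $z$, let $P_z$ be the Markov kernel on $[N_t]\times\mathsf X^{T-t}$ defined by Algorithm 2.

**Proposition 2 (invariance).** *With ancestor tracing, backward sampling or ancestor sampling, $\mu_zP_z=\mu_z$ for every history $z$. In particular, the CSMC kernel $P_\varnothing$ is $\pi_T$-invariant.*

**Proof.** We use downward induction on the length $t$ of $z$. For $t=T$, the claim holds because $\mu_z$ is a multiple of $\operatorname{Cat}(\mathbf W)$. For $t<T$, give the input the distribution $\mu_z$ and follow the algorithm.

- Line 2, if present, is a Gibbs update and preserves $\mu_z$.
- Line 3 turns $\mu_z$ into (3), by Part 1 of Lemma 1.
- Line 4 preserves (3), because it leaves $\bar z$ unchanged and $\mu_{\bar z}P_{\bar z}=\mu_{\bar z}$ for every $\bar z$.
- Line 5 turns (3) back into $\mu_z$, by Part 2 of Lemma 1.
- Line 6, if present, is a Gibbs update and preserves $\mu_z$.

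Finally, $\mu_\varnothing=\mathcal Z_T\pi_T$. $\square$

### 3.3 A note on ancestor sampling

Algorithm 2 first redraws the parent $j$ and then draws $(k,u)$ from the index distribution of the *new* parent. Algorithm 33 of FJLM (version of June 2026) draws $(k,u)$ from the index distribution of the *old* parent and redraws the parent afterwards.

The two procedures agree if $\lambda(\,\cdot\,|j)$ does not depend on $j$, as in multinomial resampling. In that case Proposition 2 covers the printed algorithm too. In general the correction is necessary: Appendix A gives a properly weighted, persistent scheme for which the printed order does not preserve $\pi_T$.

## 4 Discussion

The five path-space laws and two Radon–Nikodym derivatives of the earlier proof have been replaced by Lemma 1. No weights are telescoped along a lineage and no backward kernels are multiplied together. No collapsing argument is needed either, since later generations exist only inside the recursive call. The proof also makes no use of persistence, of strictly positive potentials, or of the condition $N_t\ge2$.

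The induction uses only one property of Lines 1, 2 and 6, namely that they preserve $\mu_z$. They can therefore be replaced by any $\mu_z$-invariant kernels, chosen as a function of $z$. For every properly weighted scheme, this gives the invariance of Metropolised ancestor sampling (Lindsten et al., 2014), particle rejuvenation (Lindsten et al., 2015), and the uncoupled form of Metropolised backward sampling (Corenflos, 2026).

## Appendix A: On the order of the draws in ancestor sampling

Take $T=N_1=N_2=2$ and $\mathsf X=\{0,1\}$. Let $\lambda_1$, $M_1$ and $M_2(\,\cdot\,|x)$ be uniform, and let $G_1\equiv1$ and $G_2(y_1,y_2)=1+2y_1$. Under $\pi_2$, the event $y_1=1$ has probability $3/4$.

For the resampling scheme, let $\lambda(k|j)$ be $3/4$ if $k=j$ and $1/4$ otherwise. Draw the two ancestor indices independently, with $\rho^k(j)\propto W^j\lambda(k|j)$. Then (1) holds with $\omega(k,j)=\sum_iW^i\lambda(k|i)\ge1/4$, so the scheme is properly weighted and persistent. In this model the time-1 weights are equal, which gives $\rho^k(j)=\lambda(k|j)$ and $\omega\equiv1/2$.

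Draw the reference path from $\pi_2$, and let $K_1$ be its index at time 1. The printed algorithm draws $K_2\sim\lambda(\,\cdot\,|K_1)$. It then draws the parent of particle $K_2$ from the backward kernel, and the parent of the other particle from $\rho^{3-K_2}$.

With probability $1/2$, independently of the reference path, the two time-1 particles are in the same state. In that case the output has $y_1'=y_1$, which equals $1$ with probability $3/4$.

Now condition on the two states being different. The parent of particle $3-K_2$ is $K_1$ with probability $\frac34\cdot\frac14+\frac14\cdot\frac34=\frac38$. That parent is therefore in state $1$ with probability

$$
\tfrac34\cdot\tfrac38+\tfrac14\cdot\tfrac58=\tfrac7{16}.
$$

Independently, the parent of particle $K_2$ is in state $1$ with probability $3/4$. If exactly one of the two parents is in state $1$, its child is selected with probability $3/4$. So $y'_1=1$ has conditional probability

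$$
\tfrac34\cdot\tfrac7{16}+\tfrac34\Bigl(\tfrac34\cdot\tfrac9{16}+\tfrac14\cdot\tfrac7{16}\Bigr)=\tfrac{93}{128}.
$$

Altogether,

$$
\mathbb P(y_1'=1)=\tfrac12\cdot\tfrac34+\tfrac12\cdot\tfrac{93}{128}=\tfrac{189}{256}\ne\tfrac34 ,
$$

so the printed algorithm is not $\pi_2$-invariant.

## Appendix B: Relationship with time-reversal identities

The extended state-space argument also shows that the ancestor-tracing kernel is reversible, and that backward sampling and (corrected) ancestor sampling are time reversals of each other. Our proof does not need these facts, but the same induction recovers them.

Write $\langle f,g\rangle_z=\mu_z(fg)$ for $f,g\ge0$. Let $R_z$ be the Gibbs update in Lines 2 and 6 of Algorithm 2, and let $C_z$ be the kernel of Lines 3–5. The three variants are

$$
P_z^{\mathrm{AT}}=C_z^{\mathrm{AT}},\qquad
P_z^{\mathrm{BS}}=C_z^{\mathrm{BS}}R_z,\qquad
P_z^{\mathrm{AS}}=R_zC_z^{\mathrm{AS}} .
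$$

The input and output of $C_z$ are the images under $p_{\bar z}$ of the input and output of the recursive call. In each variant, Part 1 of Lemma 1 therefore gives

$$
\langle f,C_zg\rangle_z=\int\bigl\langle f\circ p_{\bar z},\,P_{\bar z}(g\circ p_{\bar z})\bigr\rangle_{\bar z}\,S(\mathrm d\bar z|z).
$$

Hence, if two variants of $P_{\bar z}$ are mutually adjoint for every $\bar z$, so are the corresponding kernels $C_z$. Both $R_z$ and the draw in Line 1 are self-adjoint. By downward induction, $P_z^{\mathrm{AT}}$ is self-adjoint and $P_z^{\mathrm{AS}}$ is the adjoint of $P_z^{\mathrm{BS}}$, for every history $z$. Taking $z=\varnothing$ gives the two identities. $\square$
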